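\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mc}{\mathcal}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Koopman Meets the Data-Rate Theorem: Bandwidth Cost of Lifted Linear Prediction for Analytic Chaotic Systems and Expanding Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman methods replace a nonlinear system by a linear one of high dimension. When measurements cross a digital channel, the state can be quantized and then lifted, or lifted and then quantized. This article shows that the two orders can require very different bandwidths. In the first, any bit rate above the topological entropy gives arbitrary accuracy. In the second, the receiver is a linear system driven by words of prescribed lengths. Consider any real-analytic map with a transversal homoclinic orbit that is visible in an analytic output. We prove that such a receiver needs at least $\log_2(1/\delta)-O((1+m)\log\log(1/\delta))$ bits per step to track all trajectories with root-mean-square error $\delta$, where $m$ is the number of words per step. The bound holds for every dictionary, lifted dimension and encoder. For a scalar output and bounded $m$, it equals to first order the cost of sending the raw samples with no model at all. For unrestricted $m$, the rate still diverges as $\delta\to0$. For $C^2$ expanding maps of tori with $C^2$ vector outputs, we also treat typical initial states. If the spectral density of the output has maximal rank $r$ and the budget of words per step is any fixed number at least $r+1$, the optimal rate is $r\log_2(1/\delta)+O(\log\log(1/\delta))$.
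\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} surrogates built from the Koopman operator \cite{Koopman} are now a standard tool for nonlinear systems. They can be fitted by Extended Dynamic Mode Decomposition (EDMD) \cite{Williams}, and they make linear predictive control \cite{Korda} and linear observers \cite{Surana,Mohet,Tang} available. Their premise is that nonlinearity can be exchanged for dimension: once the state has been lifted through a rich dictionary, all further processing may be linear.

On a network, the scarce resource is bandwidth. Data-rate theorems give the threshold for linear plants \cite{Nair}. For a nonlinear system on a compact set, the state can be tracked to any accuracy at any rate above the topological entropy \cite{Savkin,Matveev}. Extra accuracy thus costs no extra bandwidth. The receiver in that result, however, is nonlinear.

Ataei, Maity and Goswami \cite{Ataei} studied lifted linear predictors under limited bandwidth. They analyzed two architectures, one that quantizes the state and one that quantizes the lifted observables, and showed that dither quantization acts on EDMD as a regularizer. They raised the questions of what communication resources a prescribed distortion requires, and of which lifting functions are best under quantization. Their results concern the fitting of the model. We ask the same questions about its operation, and allow the model to be chosen with full knowledge of the system. Does some dictionary let a linear receiver approach the entropy threshold?

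Known limitations of Koopman models do not settle this. Liu, Ozay and Sontag \cite{Liu} give topological obstructions to exact linear embeddings. Hauser and H\"olz \cite{Hauser}, whose work is closest to ours, bound the dictionary size needed for a given prediction horizon. A predictor that keeps receiving corrections and has unlimited dimension escapes both results. To our knowledge, no earlier result separates its bit rate from the entropy by an unbounded factor.

We obtain three results, in which $\delta$ denotes the root-mean-square tracking error. (i) For an analytic system with a transversal homoclinic orbit visible in the output, no bounded bit rate lets linear receivers track all trajectories arbitrarily well. With a bounded number of words per step, a scalar output costs $(1+o(1))\log_2(1/\delta)$ bits per step, so the best dictionary saves nothing to first order (Theorem~\ref{thm:main}). (ii) The rate still diverges if one word is sent per step and passed through an arbitrary look-up table (Corollary~\ref{cor}). By contrast, the classical entropy argument applies to switched bilinear receivers and to receivers that lift a quantized state (Proposition~\ref{prop}). (iii) For $C^2$ expanding maps of tori, we find the leading constant for vector outputs, and the lower bound holds on every set of initial states of positive measure (Theorem~\ref{thm:exp}).

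The proofs use the principle, familiar from additive combinatorics \cite{Elekes}, that nonlinear sets have large sumsets. They also use shadowing \cite{Palmer,Steinlein}, Shilnikov's boundary-value description of orbits near a saddle \cite{Shilnikov}, and Dolgopyat's comparison of inverse branches \cite{Dolgopyat}. Related links between nonlinearity and Fourier decay are developed in \cite{Leclerc}.

Section~\ref{sec:back} collects background and Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:main} compares the two architectures, and Section~\ref{sec:cases} applies the comparison to specific systems. Expanding maps are treated in Section~\ref{sec:exp}, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\textit{Notations:} Logarithms are to base $2$, and $L\triangleq\log(1/\delta)$. The letter $K$ denotes positive constants that may change from line to line. They never depend on $\delta$ or on the predictor. For a sequence $v$ on $\Z$, we write $(\tau v)(t)=v(t-1)$ and $\hat v(\omega)=\sum_t v(t)e^{-\ii\omega t}$, and $\|v\|_\infty$ is its supremum norm.

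\section{Background}\label{sec:back}

\subsection{Lifted linear models}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t),\qquad y_t=g(x_t)\in\R^p,\qquad x_0\in X,
\end{equation}
where $X$ is compact, $f(X)\subset X$, and $f,g$ are continuous. The Koopman operator maps an observable $\varphi$ to $\varphi\circ f$. A lifted linear model consists of a dictionary $\varphi:X\to\R^N$ and matrices $A,C$ with $\varphi\circ f\approx A\varphi$ and $g\approx C\varphi$.

\subsection{Topological entropy}
Let $h$ be the topological entropy of $f$ on $X$, in bits. It is finite for $C^1$ maps. We need one consequence of its definition. If $R>h$ and $\delta>0$, then for all large $H$ there is a \emph{codebook} of at most $2^{\lfloor RH\rfloor}$ states such that every output string of length $H$ is uniformly within $\delta$ of the string generated by a codebook state.

\subsection{Transversal homoclinic orbits}
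Let $f$ be smooth on an open subset of $\R^n$, and let $F=f^\ell$ for some $\ell\ge1$. A fixed point $x^\circ$ of $F$ is \emph{hyperbolic} if $DF(x^\circ)$ has no eigenvalue of modulus one. An \emph{orbit} is a sequence $(x_t)_{t\in\Z}$ with $x_{t+1}=F(x_t)$. It is \emph{homoclinic} if $x_t\to x^\circ$ as $t\to\pm\infty$, in which case the convergence is exponential. It is \emph{transversal} if the operator
\[
(\mc V_x\xi)_t=\xi_{t+1}-DF(x_t)\xi_t
\]
is invertible on bounded sequences. For homoclinic orbits of diffeomorphisms, this is the usual transversality of the stable and unstable manifolds \cite{Palmer}. The definition also covers noninvertible maps \cite{Steinlein}. In dimension one it says that the homoclinic orbit avoids the critical points of $F$. A nonconstant transversal homoclinic orbit is the standard certificate of chaos.

\section{Problem Statement}\label{sec:prob}
At time $t$ an encoder sends a vector $q_t$ of $m_t\ge0$ words. The $i$-th word is an integer in $\{0,\dots,2^{b_{t,i}}-1\}$, where $b_{t,i}\ge1$. The numbers $m_t$ and $b_{t,i}$ are fixed in advance. The \emph{bit rate} and the \emph{word rate} are
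\[
R=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i b_{t,i},\qquad
m=\limsup_{T\to\infty}\frac1T\sum_{t<T}m_t ,
\]
so that $m\le R$. A \emph{linear predictor} is a receiver of the form
\begin{equation}\label{eq:pred}
z_{t+1}=A_tz_t+B_tq_t+d_t,\qquad \tilde y_t=C_tz_t,
\end{equation}
with $z_t\in\R^N$. The dimension $N$ and the deterministic matrices are arbitrary. The sequence $(d_t)$ may be random, but does not depend on $x_0$. The encoder is unrestricted: the words may be any function of $x_0$ and $(d_t)$. So may $z_0$, which is supplied exactly and free of charge.

The predictor has \emph{accuracy $\delta$} on $X'\subset X$ if, for each $x_0\in X'$, almost surely
\begin{equation}\label{eq:acc}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\|y_t-\tilde y_t\|^2\le\delta^2 .
\end{equation}
Our problem is to find how small $R$ can be as $\delta\to0$.

\begin{rem}
Uniformly quantized observables, as in \cite[Sec.~VI]{Ataei}, are decoded by an affine function of the words, and a subtractive dither can be absorbed in $d_t$. Hence \eqref{eq:pred} includes Luenberger and Kalman observers in lifted coordinates, lifted models that are periodically reset from quantized observables, and linear predictive coders. It also includes a linear plant that is made to follow $y_t$ by a linear controller fed with the words. It excludes nonlinear operations at the receiver, such as entropy decoding or a nonlinear read-out.
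\end{rem}

\section{Bandwidth of Lifted Predictors}\label{sec:main}

\subsection{Quantizing before lifting}
The benchmark is the codebook argument behind \cite{Savkin,Matveev}, written in lifted form.

\begin{prop}[Entropy benchmark]\label{prop}
Let $R>h$ and $\delta>0$. Each of the following receivers can achieve $\|y_t-\tilde y_t\|\le\delta$, for all $t$ and all $x_0\in X$, with at most $R$ bits per step:
\begin{enumerate}
\item a lifted linear model that is periodically reset to $\varphi(\tilde x)$, where $\tilde x$ is a vector-quantized state;
\item if $R$ is an integer, a switched model $z_{t+1}=A(q_t)z_t$, $\tilde y_t=Cz_t$, with one word per step.
\end{enumerate}
\end{prop}

\begin{proof}
Fix a codebook for strings of length $H$. For 1), send every $H$ steps the index of the codebook state $\tilde x$ that matches the next $H$ outputs. Take $\varphi=(g,g\circ f,\dots,g\circ f^{H-1})$, let $A$ shift its entries, and let $C$ read the first one. For 2), send the index of the next block during the current one. The receiver stores the position in the block, the current index, and the received part of the next index. This is a finite automaton. Let $z_t$ be the indicator vector of its state, with the first index stored in $z_0$.
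\end{proof}

The model in 2) has the switched form of \cite{Peitz}. It is bilinear in $z_t$ and the indicator vector of $q_t$.

\subsection{Lifting before quantizing}

\begin{asm}\label{a1}
The set $X$ lies in an open set $\mc U\subset\R^n$, and $f:\mc U\to\mc U$ and $g:\mc U\to\R^p$ are real-analytic.
\end{asm}

\begin{asm}\label{a2}
Some iterate $F=f^\ell$ has a hyperbolic fixed point $x^\circ$ with a transversal homoclinic orbit $\gamma$. This orbit is visible, meaning that $g(f^i(\gamma_t))\ne g(f^i(x^\circ))$ for some $t$ and some $0\le i<\ell$. Moreover, $\gamma\cup\{x^\circ\}$ has an open neighborhood $\mc O$ such that every orbit contained in $\mc O$ lies in $X$.
\end{asm}

If the output is the full state, every nonconstant homoclinic orbit is visible. The last condition holds, for example, if $\gamma$ and $x^\circ$ are interior to $X$.

\begin{thm}[Data-rate theorem for linear predictors]\label{thm:main}
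Under Assumptions~\ref{a1} and~\ref{a2}, there are $K,\delta_0>0$ such that every linear predictor with accuracy $\delta\le\delta_0$ on $X$ satisfies
\begin{equation}\label{eq:main}
R\ \ge\ \log\frac1\delta-K(1+m)\log\log\frac1\delta .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

For $p=1$, sending each sample through a uniform quantizer gives $m=1$ and $R=L+O(1)$. Thus \eqref{eq:main} is sharp to first order among all schemes with $m=o(L/\log L)$. In that range, no dictionary improves the leading term over a receiver that knows nothing about the dynamics.

\begin{corr}\label{cor}
Under the same assumptions, the following hold for accuracy $\delta$ on $X$ when $\delta$ is small.
\begin{enumerate}
\item Every linear predictor has $R\ge L/(K\log L)$, whatever its word rate.
\item If one $b$-bit word is sent per step and $B_tq_t$ in \eqref{eq:pred} is replaced by an arbitrary function $B_t(q_t)$, then $b\ge\log L-\log\log L-K$.
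\end{enumerate}
\end{corr}

\begin{proof}
For 1), insert $m\le R$ in \eqref{eq:main}. For 2), note that $B_t(q_t)$ is linear in the indicator vector of $q_t$. That vector consists of $2^b$ one-bit words, so 1) applies with $R=2^b$.
\end{proof}

\begin{rem}
The obstruction is additive. If a linear receiver tracks $k$ trajectories, it also tracks their sum, using words that are only $\log k$ bits longer. We show that signed sums of $L^{K}$ trajectories reproduce an essentially arbitrary signal to accuracy $L^K\delta$. The building blocks are the interactions between two homoclinic excursions that occur $j$ steps apart. These shrink geometrically with $j$ and serve as the place values of a number system. Analyticity prevents all interactions from being negligible: otherwise the excursion would be a finite sum of growing Koopman modes, and could not return.
\end{rem}

\section{Case Studies}\label{sec:cases}

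\subsection{Logistic map}
Let $f(x)=ax(1-x)$ on $X=[0,1]$, with $y=x$. For $a=4$, the sequence
\[
\gamma_t=\sin^2\!\big(\pi/3-\pi(-2)^t/6\big)
\]
is homoclinic to $3/4$ and avoids $0$, $1/2$ and $1$. It is therefore transversal, and it persists for $a$ slightly below $4$ by the implicit function theorem. For those parameters $h<1$, because some itineraries are forbidden. A bilinear predictor then reaches every accuracy with one bit per step. A linear predictor with one word per step needs $L-O(\log L)$ bits.

\subsection{H\'enon map}
Let $f(x_1,x_2)=(1-1.4x_1^2+x_2,\ 0.3x_1)$ and $y=x$, and let $X$ be the compact set formed by all bounded orbits. A transversal homoclinic orbit exists \cite{MS}. Since $x_2$ is a delayed multiple of $x_1$, one word of $L+O(1)$ bits per step tracks the whole state. By Theorem~\ref{thm:main}, this is optimal to first order among linear predictors with bounded word rate.

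\subsection{Surface diffeomorphisms}
Let $f$ be an analytic diffeomorphism of a closed analytic surface $X\subset\R^n$, with $y=x$. Composing $f$ with the nearest-point projection extends it to a tubular neighborhood $\mc U$. If $h>0$, Katok's theorem \cite{Katok} provides a hyperbolic periodic point with a transversal homoclinic orbit. In this class, positive entropy alone implies \eqref{eq:main}.

\subsection{An affine horseshoe}
Analyticity cannot be weakened to $C^\infty$ smoothness in Theorem~\ref{thm:main}. Let $f:\R\to\R$ be smooth, equal to $3x$ near $[0,1/3]$ and to $3x-2$ near $[2/3,1]$. Let $X$ be the middle-third Cantor set and $y=x$. Assumption~\ref{a2} holds, but $y_t=\sum_{k\ge0}2s_{t+k}3^{-k-1}$ for a binary sequence $s$. A shift register that receives each bit $\lceil L\rceil$ steps in advance has accuracy $\delta$ with $R=1$.

\section{Special Case: Expanding Maps}\label{sec:exp}
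Theorem~\ref{thm:main} concerns the worst initial state, and its constant is sharp for one output. Both restrictions can be removed for expanding maps.

\begin{asm}\label{a3}
$X=\R^n/\Z^n$, the maps $f$ and $g$ are $C^2$, and $\|Df(x)v\|\ge\lambda\|v\|$ for some $\lambda>1$ and all $x,v$.
\end{asm}

Such a map has an invariant probability $\mu$ with a positive Lipschitz density, and correlations of Lipschitz observables decay exponentially \cite{Baladi}. The spectral density
\[
\Sigma(\omega)=\sum\nolimits_{k\in\Z}\operatorname{Cov}_\mu(y_k,y_0)\,e^{-\ii k\omega}
\]
of the stationary output process is therefore analytic. Let $r=\max_\omega\operatorname{rank}\Sigma(\omega)$. Then $r\ge1$ unless $g$ is constant.

\begin{thm}[Typical trajectories and vector outputs]\label{thm:exp}
Under Assumption~\ref{a3}, the following hold for small $\delta$.
\begin{enumerate}
\item Every linear predictor with accuracy $\delta$ on a set of positive Lebesgue measure has $R\ge rL-K(1+m)\log L$.
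\item Some linear predictor with $m\le r+1$ and $R\le rL+K\log L$ has accuracy $\delta$ on all of $X$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{ap:exp}.
\end{proof}

The leading term $rL$ is also that of the rate-distortion function of a Gaussian process with spectral density $\Sigma$ \cite{Geiger}. To a linear receiver with bounded word rate, the deterministic system is therefore as expensive as Gaussian noise with the same spectrum. Taking $f(x)=2x$ and $g(x)=\sin^2\pi x$ gives this conclusion for typical trajectories of the logistic map with $a=4$.

\section{Conclusions}\label{sec:concl}
For the chaotic systems considered here, lifting and quantization cannot be interchanged at bounded cost. A receiver that lifts, or that is bilinear, works at a rate set by the entropy. A linear receiver needs a rate that diverges with the accuracy, whatever its dictionary. Three questions remain open. We do not know whether the factor $\log L$ in Corollary~\ref{cor} can be removed. We have not determined the leading constant for vector outputs under Assumptions~\ref{a1} and~\ref{a2} alone. Finally, our bound for typical trajectories is proved only for expanding maps.

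\appendices

\section{A Counting Lemma}
Throughout the appendices $\delta$ is small, and $Y_T(x_0)=(y_0,\dots,y_{T-1})\in\R^{pT}$.

\begin{lm}\label{lm:count}
Let a linear predictor have accuracy $\delta$ on a Borel set $X'$, and let $r\ge1$. Let $x_0^1,\dots,x_0^k\in X$, with $k\le L^K$, be random states that all lie in $X'$ with positive probability, and fix $k$ signs. Suppose that, along a sequence $T\to\infty$, there are linear maps $\mc F_T:\R^{pT}\to\R^d$ and random vectors $Z_T\in\R^d$ such that
\begin{enumerate}
\item[(a)] $\|\mc F_T\|\le L^K$ and $d\ge(r-K/L)T$;
\item[(b)] $Z_T$ has a density bounded by $L^{KT}$;
\item[(c)] $\|Z_T-\mc F_T\sum_{a=1}^k\pm Y_T(x_0^a)\|\le L^K\delta\sqrt T$ with probability tending to one.
\end{enumerate}
Then $R\ge rL-K(1+m)\log L$, with a larger constant $K$.
\end{lm}

\begin{proof}
Take these random objects independent of $(d_t)$. Let $\bar b_T$ and $\bar m_T$ be the numbers of bits and words sent before time $T$. Given $(d_t)$, the output string of \eqref{eq:pred} is an affine function of $z_0$ and the words. By \eqref{eq:acc}, Fubini's theorem and Fatou's lemma, the probability that all $k$ strings $Y_T(x_0^a)$ lie within $2\delta\sqrt T$ of possible output strings is bounded away from zero for large $T$.

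A signed sum of $k$ words of length $b$ takes at most $k2^b$ values. Put $\Delta=L^K\delta$ with $K$ large. With probability at least some $c>0$, the vector $Z_T$ then has norm at most $L^K\sqrt T$ and lies within $\Delta\sqrt d$ of one of $2^{\bar b_T}k^{\bar m_T}$ affine subspaces of dimension $N$. These subspaces are determined by $(d_t)$. For large $d$, a ball of radius $\Delta\sqrt d$ in dimension $d-N$ has volume at most $(5\Delta)^{d-N}$. Hence
\[
c\le L^{KT}\,2^{\bar b_T}k^{\bar m_T}\,(2L^K\sqrt T)^N(5\Delta)^{d-N}.
\]
Take logarithms, divide by $T$, and let $T\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
Replace $g$ by a component in which $\gamma$ is visible, and translate so that $x^\circ=0$. For $0\le i<\ell$ put $G_i=g\circ f^i-g(f^i(0))$. To a sequence $x$ we attach the output sequence
\[
y[x](\ell t+i)=G_i(x_t).
\]
Let $\mc H$ be the set of transversal homoclinic orbits contained in $\mc O$, including the zero orbit. We extend $F$ and $G_i$ holomorphically near the real sets under consideration.

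An \emph{exponential polynomial} in $j$ is a linear combination of terms $j^a\lambda^j$ with integers $a\ge0$ and bases $\lambda\ne0$. A sequence is \emph{negligible} if it is $O(\nu^j)$ as $j\to\infty$ for every $\nu>0$. A negligible exponential polynomial vanishes for all $j\in\Z$.

\subsection{Gluing excursions}
The first lemma is a version of the shadowing lemma.

\begin{lm}\label{lm:glue}
For $\alpha,\beta\in\mc H$ there are $\epsilon_0,j_0,K>0$ and $\theta\in(0,1)$ with the following property. Let $\bar x$ be a finite or infinite sum of translates $\tau^a\alpha$ and $\tau^a\beta$ whose positions $a$ are at least $j_0$ apart. Then exactly one complex orbit $x$ satisfies $\|x-\bar x\|_\infty\le\epsilon_0$. It is real, transversal and contained in $\mc O$. Every sequence $x'$ with $\|x'-\bar x\|_\infty\le\epsilon_0$ satisfies
\begin{equation}\label{eq:shadow}
|x_t-x'_t|\le K\sup\nolimits_s\theta^{|t-s|}\,|x'_{s+1}-F(x'_s)| .
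\end{equation}
\end{lm}

\begin{proof}
Here $o(1)$ refers to $j_0\to\infty$. Choose a partition of unity $(\chi_a)$ on $\Z$ with increments $O(1/j_0)$ and at most two nonzero terms at each time. Require $\chi_a$ to vanish within $j_0/3$ of every other position. Near the support of $\chi_a$, the sequence $\bar x$ differs by $o(1)$ from its $a$-th summand. If $\mc V_a$ is the operator of that summand, then
\begin{align*}
\mc V_{\bar x}\sum\nolimits_a\chi_a\mc V_a^{-1}&=I+o(1),\\
\|\chi_a\xi\|_\infty&\le K\|\mc V_{\bar x}\xi\|_\infty+o(1)\|\xi\|_\infty .
\end{align*}
So $\mc V_{\bar x}$ has a uniformly bounded inverse. The defect $\bar x_{t+1}-F(\bar x_t)$ is $o(1)$. For small $\epsilon_0$ and large $j_0$, the contraction mapping principle gives $x$ with the stated properties.

The difference $x-x'$ solves a linear equation forced by the defect of $x'$, whose operator is within $O(\epsilon_0)$ of $\mc V_{\bar x}$. Conjugating this operator by the weight $s\mapsto\theta^{|t-s|}$, with $\theta$ close to one, is another small perturbation. This gives \eqref{eq:shadow}.
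\end{proof}

For $j\ge j_0$, let $x^{(j)}$ be the orbit obtained from $\bar x=\alpha+\tau^j\beta$. Define the \emph{interaction}
\begin{equation}\label{eq:v}
v_j=y[x^{(j)}]-y[\alpha]-y[\tau^j\beta].
\end{equation}
Increase $\theta$ so that $|\alpha_t|,|\beta_t|\le K\theta^{|t|}$. The defect of $\bar x$ at time $s$ is at most $K\min(|\alpha_s|,|\beta_{s-j}|)$. By \eqref{eq:shadow},
\begin{equation}\label{eq:decay}
|x^{(j)}_t-\alpha_t-\beta_{t-j}|+|v_j(\ell t+i)|\le K\theta^{\max(|t|,|t-j|)} .
\end{equation}
In particular, $x^{(j)}\in\mc H$.

\subsection{Some excursions interact}

\begin{lm}\label{lm:nonzero}
There are $\alpha,\beta\in\mc H$ for which $\|v_j\|_\infty$ is not negligible.
\end{lm}

\begin{proof}
Suppose that it is negligible for all pairs. Fix $i$. We show that $G_i(\gamma_t)=0$ for all $t$, which contradicts visibility.

\emph{Step 1: Koopman modes on the unstable manifold.}
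The local unstable manifold of $0$ is analytic, of dimension $n_u\ge1$. We use the Poincar\'e--Dulac theorem \cite{Arnold,Abate}: an analytic germ whose eigenvalues $\lambda_1,\dots,\lambda_{n_u}$ all have modulus greater than one is analytically conjugate to a polynomial automorphism $E$ containing only resonant monomials. For a real germ, the construction can be carried out over $\R$. We obtain a local parametrization $P$ of the unstable manifold with $F\circ P=P\circ E$.

Put $\chi_a=\ln|\lambda_a|>0$. Let $D_s$ be the real linear map that multiplies the generalized eigenspace of $\lambda_a$ by $e^{\chi_as}$. Resonance implies that $E$ commutes with $D_s$. Let $\mc P_\chi$ be the space of complex polynomials $Q$ with $Q\circ D_s=e^{\chi s}Q$ for all $s$. It is finite-dimensional, and it is nonzero only for a discrete set of weights $\chi\ge0$. Composition with $E$ preserves $\mc P_\chi$ and is block triangular with respect to degree. Its eigenvalues on $\mc P_\chi$ therefore have modulus $e^\chi$. Applying this to the coordinate functions gives, for every $\kappa>0$,
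\begin{equation}\label{eq:dil}
D_{(1-\kappa)t}E^{-t}w\to0\quad\text{as }t\to\infty,
\end{equation}
uniformly for bounded $w$.

Since $F(\mc U)\subset\mc U$, the formula $P=F^t\circ P\circ E^{-t}$ extends $P$ analytically to all of $\R^{n_u}$. Each $\alpha\in\mc H$ has the form $\alpha_t=P(E^tw_\alpha)$ for a unique $w_\alpha$. Near $0$, expand $G_i\circ P=\sum_{\chi>0}g_\chi$ with $g_\chi\in\mc P_\chi$.

\emph{Step 2: every mode is additive.}
Fix $\alpha,\beta$, and let $w_j$ be the parameter of $x^{(j)}$. It is bounded in $j$ by \eqref{eq:decay}. Put
\[
\eta^\chi_t=g_\chi(E^{-t}w_j)-g_\chi(E^{-t}w_\alpha)-g_\chi(E^{-t-j}w_\beta).
\]
Fix a weight $\chi$. By \eqref{eq:dil} and the gap to the next weight, there is $\kappa>0$ such that, uniformly in $j$ and $t\ge0$,
\[
\sum\nolimits_{\chi'\le\chi}\eta^{\chi'}_t=v_j(-\ell t+i)+O(e^{-(\chi+2\kappa)t}).
\]
Each $\eta^{\chi'}$ satisfies a fixed linear recurrence whose roots have modulus $e^{-\chi'}$. The characteristic polynomials are pairwise coprime. Hence a fixed finite combination of forward shifts extracts $\eta^\chi$ from the sum, and
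\[
|\eta_t^\chi|\le K\big(\|v_j\|_\infty+e^{-(\chi+2\kappa)t}\big).
\]
Running the recurrence backward from $t$ to any fixed $t_0$ gives
\[
|\eta^\chi_{t_0}|\le K\big(\|v_j\|_\infty e^{(\chi+\kappa)t}+e^{-\kappa t}\big).
\]
Taking $t$ to be an arbitrarily large multiple of $j$ shows that $\eta^\chi_{t_0}$ is negligible in $j$.

\emph{Step 3: there are finitely many modes.}
Fix $\bar\chi$. Let the components of a polynomial map $\Psi$ be a basis of the span of all $g_\chi\circ E^t$ with $\chi\le\bar\chi$ and $t\in\Z$. Then $\Psi\circ E=M\Psi$ for an invertible matrix $M$. By Step 2,
\[
\Psi(w_j)-\Psi(w_\alpha)-M^{-j}\Psi(w_\beta)
\]
is negligible. Let $\mc Z$ be the complex Zariski closure of $\{\Psi(w_\alpha):\alpha\in\mc H\}$. It lies in the closure of $\Psi(\C^{n_u})$, so $\dim\mc Z\le n_u$.

If a polynomial $Q$ vanishes on $\mc Z$, then $Q(\Psi(w_j))=0$. Therefore $Q(\Psi(w_\alpha)+M^{-j}\Psi(w_\beta))$ is a negligible exponential polynomial, and it vanishes at $j=0$. Thus $\Psi(w_\alpha)+\Psi(w_\beta)\in\mc Z$ for all $\alpha,\beta$, and so $\mc Z+\mc Z\subset\mc Z$. An algebraic set containing all positive integer multiples of a vector contains its complex span. Hence $\mc Z$ is a linear subspace.

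Translates of $\gamma$ belong to $\mc H$, so $\Psi(E^tw_\gamma)\in\mc Z$ for all $t$. The sequences $t\mapsto g_\chi(E^tw_\gamma)$ with $\chi\le\bar\chi$ therefore span a space of dimension at most $n_u$. The nonzero ones are linearly independent, since their bases have different moduli. As $\bar\chi$ was arbitrary, at most $n_u$ weights give a nonzero sequence.

\emph{Step 4: continuation.}
For each $t$ and all sufficiently negative $s$,
\[
G_i(P(D_sE^tw_\gamma))=\sum\nolimits_\chi e^{\chi s}g_\chi(E^tw_\gamma),
\]
where the sum runs over those finitely many weights. Both sides are analytic in $s\in\R$, so equality holds at $s=0$. Thus $G_i(\gamma_t)$ is an exponential polynomial on $\Z$ whose bases all have modulus greater than one. It is bounded as $t\to+\infty$, so it is zero.
\end{proof}

From now on $\alpha,\beta$ are as in Lemma~\ref{lm:nonzero}.

\subsection{Interactions occur at every scale}
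Let $\sigma$ be the shift in the index $j$, so that $\sigma v_j=v_{j+1}$.

\begin{lm}\label{lm:rec}
For every $\nu>0$ there is a monic polynomial $\Pi$ with $\Pi(0)\ne0$ such that
\[
\|\Pi(\sigma)\,\Pi(\tau^{-\ell}\sigma)\,v_j\|_\infty=O(\nu^j).
\]
\end{lm}

\begin{proof}
Split $\C^n$ into the stable and unstable spaces of $\Lambda=DF(0)$, and write $x=(s,u)$. Use a maximum norm for which $\|\Lambda_s\|,\|\Lambda_u^{-1}\|<\theta_0<1$. By the implicit function theorem, near $0$ the relation $(s',u')=F(s,u)$ is equivalent to
\begin{equation}\label{eq:cross}
s'=\Lambda_ss+R_s(s,u'),\qquad u=\Lambda_u^{-1}u'+R_u(s,u'),
\end{equation}
where $R_s,R_u$ are holomorphic and vanish to second order. This form is symmetric between past and future, even if $F$ is not invertible.

\emph{Step 1: half-orbits.}
Choose $\epsilon_1$ small, then $\epsilon$ much smaller, then $k_0$ large. For $k\ge k_0$ and $|s|<\epsilon$, exactly one half-orbit $(x_t)_{t\ge-k}$ within $\epsilon_1$ of $\beta$ has stable coordinate $s$ at time $-k$. To see this, replace the earlier dynamics by $x_{-k}=\Lambda x_{-k-1}+(s,0)$ and $x_{t+1}=\Lambda x_t$ for $t<-k-1$. Bounded solutions of the modified system correspond exactly to bounded half-orbits with that stable coordinate. As $k\to\infty$, its linearization at $\beta$ is $\mc V_\beta+o(1)$, and the defect of $\beta$ is at most $|s|+o(1)$. The contraction mapping principle gives a unique solution, which is holomorphic in $s$ and within $O(\epsilon)$ of $\beta$.

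Let $U_k(s)$ be its unstable coordinate at time $-k$. Summing $u_t=\Lambda_u^{-1}u_{t+1}+O(|x_t|^2)$ gives $|U_k|\le O(\epsilon^2)+o(1)\le\epsilon/8$.

Likewise, for $c\ge k_0$ and $|u|<\epsilon$, exactly one half-orbit $(x_t)_{t\le c}$ within $\epsilon_1$ of $\alpha$ has unstable coordinate $u$ at time $c$. Here one continues by $x_{c+1}=\Lambda(x_c-(0,u))$ and then linearly. Its stable coordinate $S_c(u)$ at time $c$ satisfies $|S_c|\le\epsilon/8$.

\emph{Step 2: a compact recursion.}
Let $U$ be holomorphic on $\{|s|<\epsilon\}$ with supremum norm below $\epsilon/4$. Define $\Gamma(U)(s)=u$ by solving \eqref{eq:cross} with $u'=U(s')$. Cauchy's estimate bounds the derivative of $U$ on $\{|s'|\le\theta_0\epsilon\}$, and the derivatives of $R_s,R_u$ are $O(\epsilon)$. So there is a unique solution $s'$ in that ball, and $\Gamma$ is holomorphic with Lipschitz constant $\|\Lambda_u^{-1}\|+O(\epsilon)\le\theta_0$. The map $\Gamma$ factors holomorphically through restriction to the ball of radius $(1+\theta_0)\epsilon/2$. By Montel's theorem, its derivative is compact.

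Uniqueness in Step 1 gives $U_{k+1}=\Gamma(U_k)$. Hence $U_k$ converges to a fixed point $U_\infty$, and $h_k=U_k-U_\infty$ is $O(\theta_0^k)$.

We claim that, for every $\nu>0$, $h_k$ is a Banach-valued exponential polynomial plus $O(\nu^k)$. This is true for $\nu=\theta_0$. Suppose it is true for some $\nu\le\theta_0$, and write $h_{k+1}=\mc Th_k+e_k$ with $\mc T=D\Gamma(U_\infty)$. The term $e_k$ is at least quadratic in $h_k$. By Taylor expansion, it is an exponential polynomial plus $O((\theta_0\nu)^k)$. So $\sum e_k\zeta^k$ is meromorphic in $|\zeta|<1/(\theta_0\nu)$. Since $\mc T$ is compact, $(I-\zeta\mc T)^{-1}$ is meromorphic on $\C$. Therefore $\sum h_k\zeta^k$ is meromorphic in the same disc. Subtracting the principal parts in a slightly smaller disc and using Cauchy's estimate proves the claim for $\sqrt{\theta_0}\,\nu$. Iteration proves it for all $\nu$. The same argument applies to $S_c$.

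\emph{Step 3: matching.}
For $U$ as in Step 2, the equation $u=U(S_c(u))$ has a unique solution with $|u|\le\epsilon/4$, since both maps have Lipschitz constant at most $1/3$ on balls of that radius. The solution is holomorphic in $U$. For $U=U_{j-c}$, the two half-orbits join to form an orbit within $O(\epsilon)$ of $\alpha+\tau^j\beta$. By Lemma~\ref{lm:glue}, this orbit is $x^{(j)}$.

Consequently, for $t\le c$, the number $G_i(x^{(j)}_t)$ is a holomorphic function of $h_{j-c}$. This function is bounded on the ball of radius $\epsilon/8$, uniformly in $t$ and $c$. Expand it to a fixed order and insert the expansion from Step 2. As a function of $j$, we obtain an exponential polynomial plus a uniform error $O(\nu^{j-c})$. Its bases and degrees lie in a finite set independent of $t$ and $c$. One polynomial $\Pi(\sigma)$ therefore annihilates the main term. Symmetrically, for $t\ge c$, vary $j$ with $t-j$ and $c-j$ fixed. Then one polynomial in $\tau^{-\ell}\sigma$ annihilates the main term, and the error is $O(\nu^c)$.

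The same holds for the pairs $(\alpha,0)$ and $(0,\beta)$, which give the other two terms of \eqref{eq:v}. Let $\Pi$ be the product of all these polynomials. Taking $c$ near $2j/3$ and near $j/3$, respectively, we find
\begin{align*}
(\Pi(\sigma)v_j)(t)&=O(\nu^{j/3}) &&\text{for }t\le 2\ell j/3,\\
(\Pi(\tau^{-\ell}\sigma)v_j)(t)&=O(\nu^{j/3}) &&\text{for }t\ge \ell j/3 .
\end{align*}
The two operators commute and involve finitely many shifts. Their product applied to $v_j$ is thus $O(\nu^{j/3})$ at every $t$. Since $\nu$ was arbitrary, the lemma follows.
\end{proof}

\begin{lm}\label{lm:scale}
There are $0<\nu<\rho<1$, an integer $n_0$, and an analytic $2\pi$-periodic vector function $a\not\equiv0$ such that, for all real $\omega$ and $j\ge j_0$,
\[
\frac{\rho^j|a(\omega)|}{Kj^{n_0}}-K\nu^j\ \le\ \max_{0\le i<n_0}|\hat v_{j+i}(\omega)|\ \le\ Kj^{n_0}\rho^j .
\]
\end{lm}

\begin{proof}
By Lemma~\ref{lm:nonzero} we can choose $0<\nu<\limsup_j\|v_j\|_\infty^{1/j}$. Apply Lemma~\ref{lm:rec} with $\nu^2$. By \eqref{eq:decay}, its remainder at time $t$ is at most
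\[
K\min(\nu^{2j},\theta^{|t|/\ell})\le K\nu^j\theta^{|t|/(2\ell)}.
\]
The transform of the remainder is therefore $O(\nu^j)$ on a complex strip around the real axis. With $n_0=2\deg\Pi$ and $V_j=(\hat v_j,\dots,\hat v_{j+n_0-1})^\top$, we obtain on this strip
\[
V_{j+1}(\omega)=M(\omega)V_j(\omega)+O(\nu^j).
\]
The companion matrix $M(\omega)$ is analytic. Its eigenvalues are $\lambda$ and $\lambda e^{-\ii\ell\omega}$, where $\lambda$ runs over the roots of $\Pi$. For real $\omega$, their moduli do not depend on $\omega$. On a thinner strip, the spectral projection $\pi_\rho(\omega)$ for the roots of modulus $\rho$ is thus analytic. Schur triangularization gives $\|M^{\pm j}\pi_\rho\|\le Kj^{n_0}\rho^{\pm j}$, uniformly for real $\omega$.

For $\rho>\nu$, the limit $a_\rho=\lim_jM^{-j}\pi_\rho V_j$ exists uniformly on a thin strip, so it is analytic. Summing the tail gives $\pi_\rho V_j=M^ja_\rho+O(\nu^j)$ for real $\omega$. For $\rho\le\nu$ we have $\pi_\rho V_j=O(j^{n_0+1}\nu^j)$. By the choice of $\nu$, some $a_\rho$ is not identically zero. Take the largest such $\rho$ and put $a=a_\rho$. Both bounds follow, and \eqref{eq:decay} forces $\rho<1$.
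\end{proof}

\subsection{Completion of the proof}
\emph{Step 1: place-value expansion.}
Put $H=\lceil L\rceil^2$. The function $a$ has finitely many zeros per period, each of finite order. Let $\Omega$ consist of the multiples of $2\pi/H$ in $(0,\pi)$ at distance at least $1/H$ from these zeros. Then $|\Omega|\ge H/2-K$, and $|a|\ge L^{-K}$ on $\Omega$. Let $J=\lceil L/\log(1/\rho)\rceil$. By Lemma~\ref{lm:scale}, there is $j_1$ of order $\log L$ such that
\begin{equation}\label{eq:ladder}
L^{-K}\rho^j\le\max_{i<n_0}|\hat v_{j+i}(\omega)|\le L^K\rho^j
\end{equation}
for $\omega\in\Omega$ and $j_1\le j\le J$.

We claim that every target $\zeta\in\C^\Omega$ with $\|\zeta\|_\infty\le1$ satisfies
\begin{equation}\label{eq:digits}
\Big|\zeta(\omega)-\sum_{j=j_1}^{J+n_0}\sum_{t=0}^{H-1}c_{j,t}e^{-\ii\omega t}\hat v_j(\omega)\Big|\le L^K\delta\quad(\omega\in\Omega)
\end{equation}
for some integers $|c_{j,t}|\le L^K$, chosen measurably in $\zeta$.

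Proceed through $j=j_1,\dots,J$, keeping a residual $e$ of size at most $L^K\rho^j$. Initially $e=\zeta$, and the bound holds because $\rho^{-j_1}\le L^K$. At level $j$, let $i(\omega)$ attain the maximum in \eqref{eq:ladder}. For each $i$, form the real sequence on $\{0,\dots,H-1\}$ whose transform equals $e(\omega)/\hat v_{j+i}(\omega)$ at those $\omega\in\Omega$ with $i(\omega)=i$. Give it the conjugate values at $-\omega$, and the value zero at the other multiples of $2\pi/H$. Its entries are bounded by a power of $L$. Round them to integers and add them to $c_{j+i,t}$.

Only the rounding errors remain, so the new residual is at most $n_0HL^K\rho^j$, with $K$ from \eqref{eq:ladder}. This bound does not involve the old residual, so the exponents do not accumulate. Each coefficient is changed at most $n_0$ times, and $\rho^J\le\delta$. This proves \eqref{eq:digits}.

\emph{Step 2: concatenation.}
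Choose a multiple $W=O(L)$ of $\ell$ with $\theta^{W/\ell-J-n_0}\le\delta$. Divide the nonnegative times into blocks of length $H+2W$. For each block, draw an independent target uniformly from $[-\frac12,\frac12]^{2|\Omega|}\subset\C^\Omega$. Place its coefficients on the middle $H$ times of the block, and put
\[
\mathbf s=\sum\nolimits_{j,t}c_{j,t}\,\tau^tv_j .
\]
For $T$ a multiple of $H+2W$, let $\mc F_T$ return the transform of each block at the frequencies in $\Omega$, with the time origin at the start of its middle part. Then $\|\mc F_T\|\le L^K$, and
\[
d=\frac{2|\Omega|\,T}{H+2W}\ge(1-K/L)T.
\]
By \eqref{eq:decay} and \eqref{eq:digits}, every coordinate of $\mc F_T\mathbf s$ is within $L^K\delta$ of its target.

\emph{Step 3: realization by trajectories.}
Fix $j$, a residue $0\le t_0<2W$, a sign, and an integer $1\le b\le L^K$. Let $I$ be the set of $t\equiv t_0 \pmod{2W}$ with $\pm c_{j,t}\ge b$. Then $\mathbf s$ is the sum of $\pm\sum_{t\in I}\tau^tv_j$ over all these choices. By \eqref{eq:v}, it is a signed sum of $k\le L^K$ sequences
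\begin{equation}\label{eq:train}
\sum\nolimits_{t\in I}\tau^ty[x],\qquad x\in\{x^{(j)},\alpha,\tau^j\beta\}.
\end{equation}
The number $k$ and the signs are not random.

Consider $x'=\sum_{t\in I}\tau^{(t-t_0)/\ell}x$. At any time, all its summands except the nearest add up to $O(\delta)$, so its defect is $O(\delta)$. By \eqref{eq:decay} and $j\ge j_1$, it lies within $\epsilon_0$ of a sum allowed in Lemma~\ref{lm:glue}. Hence it is within $O(\delta)$ of an orbit contained in $\mc O$, and thus in $X$. By \eqref{eq:shadow}, this orbit depends measurably on $I$.

It follows that, at nonnegative times and up to a uniform error $O(\delta)$, the sequence \eqref{eq:train} is an output of \eqref{eq:sys} minus a fixed shift of the periodic output of $x^\circ$. Lemma~\ref{lm:count} now applies with $r=1$ and $X'=X$. The vector $Z_T$ is a deterministic translate of the list of targets, so its density is at most one. This proves \eqref{eq:main}. \hfill$\blacksquare$

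\section{Proof of Theorem~\ref{thm:exp}}\label{ap:exp}
The case $r=0$ is trivial. Otherwise, order the outputs so that the leading $r\times r$ block $\Sigma_{11}$ has $\det\Sigma_{11}\not\equiv0$.

We use the following standard facts \cite{Baladi}. On small balls, the inverse branches $\psi$ of $f^t$ have first and second derivatives $O(\lambda^{-t})$. Under $\mu$,
\[
\mathbb E[u(x_0)\mid x_t=x]=\mc L^tu(x)=\sum\nolimits_\psi p_\psi(x)\,u(\psi(x)),
\]
where $p_\psi\ge K^{-t}$ and the functions $\ln p_\psi$ are uniformly Lipschitz. Moreover, for some $\theta<1$, the Lipschitz norm of $\mc L^tu-\int u\,d\mu$ is at most $K\theta^t$ times that of $u$.

\begin{lm}\label{lm:conv}
Let $a$ be an exponentially decaying sequence of square matrices with $\det\hat a\not\equiv0$. If $\xi$ is supported on $H\ge2$ consecutive times, then $\|a*\xi\|_\infty\ge H^{-K}\|\xi\|_\infty$.
\end{lm}

\begin{proof}
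By Bernstein's inequality, $|\hat\xi|\ge\|\xi\|_\infty/2$ on an interval of length $1/H$. This interval contains a point at distance at least $1/(KH)$ from the zeros of $\det\hat a$, and there $\|\hat a^{-1}\|\le H^K$. So $\sum_t|(a*\xi)_t|\ge H^{-K}\|\xi\|_\infty$. Times farther than a large multiple of $\log H$ from the support of $\xi$ contribute less than half of this bound. Only $O(H)$ times remain.
\end{proof}

\subsection{Lower bound}
Discard all but the first $r$ outputs. For $\xi=(\xi_0,\dots,\xi_{H-1})$ with $\xi_t\in\R^r$, put $\Phi_\xi=\sum_t\xi_t^\top g\circ f^t$.

\begin{lm}\label{lm:phase}
There is $K$ such that $|\int e^{\ii\Phi_\xi}d\mu|\le1-H^{-K}$ whenever $H\ge2$ and $\|\xi\|_\infty\ge H^K$.
\end{lm}

\begin{proof}
Call $(\psi_k)_{k\ge1}$ a \emph{past} near $x$ if $\psi_k$ is an inverse branch of $f^k$ and $f\circ\psi_{k+1}=\psi_k$. A point $x$, a unit vector $v$ and two pasts define a sequence
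\begin{equation}\label{eq:pasts}
a_k=D(g\circ\psi_k-g\circ\psi'_k)(x)\,v\in\R^r,\qquad k\ge1.
\end{equation}
Choose $z=e^{\ii\omega}$ such that $\det\Sigma_{11}(\omega)\ne0$ and $z$ is not an eigenvalue of $f^*$ on the first cohomology of the torus. We claim that the vectors $\sum_kz^ka_k$ span $\C^r$.

If not, some $\eta\ne0$ annihilates all of them. Put $G=\eta^\top g$. The locally exact one-form $\vartheta=\sum_kz^kd(G\circ\psi_k)$ does not depend on the past, so it is globally defined. It satisfies $f^*\vartheta=z(dG+\vartheta)$. By the choice of $z$, its cohomology class vanishes, and $\vartheta=du$ for a $C^1$ function $u$. Thus $G=z^{-1}u\circ f-u+\text{const}$. The spectral density of $G$ then vanishes at $\omega$, contradicting $\det\Sigma_{11}(\omega)\neq0$.

Use $r$ sequences \eqref{eq:pasts} whose sums form a basis as the rows of a matrix sequence, and put $M=\|\xi\|_\infty$. By Lemma~\ref{lm:conv}, one of them satisfies
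\[
\Big|\sum\nolimits_{k=1}^t\xi_{t-k}^\top a_k\Big|\ge MH^{-K_1}
\]
for some $t\ge1$, where $\xi$ is extended by zero. Let $\psi,\psi'$ be any inverse branches of $f^t$ that follow its two pasts for the first $\min(t,\lceil K_2\log H\rceil)$ steps. Put $\Theta=\Phi_\xi\circ\psi-\Phi_\xi\circ\psi'$. The terms with time index at least $t$ cancel. If $K_2$ is large, then $|\partial_v\Theta(x)|\ge MH^{-K_1}/2$, while the second derivatives of $\Theta$ are $O(M)$.

Hence $\partial_v\Theta$ varies by at most a factor of two on a cube of side $H^{-K_3}$ around $x$ with an edge parallel to $v$. If $M$ exceeds a large power of $H$, then $\Theta$ sweeps many periods along each segment in direction $v$. The mean of $|e^{\ii\Theta}-1|^2$ over the cube is then at least an absolute constant. The admissible pairs $\psi,\psi'$ have total weight at least $H^{-K_4}$, and each weight varies by a bounded factor on the cube. Therefore
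\begin{align*}
1-\Big|\int e^{\ii\Phi_\xi}d\mu\Big|^2&\ge\mathbb E\operatorname{Var}(e^{\ii\Phi_\xi}\mid x_t)\\
&=\frac12\int\sum_{\psi,\psi'}p_\psi p_{\psi'}|e^{\ii\Theta}-1|^2d\mu\ge H^{-K},
\end{align*}
which proves the lemma after increasing $K$.
\end{proof}

Put $H=\lceil L\rceil^2$. Divide time into blocks of length $H$, each followed by a gap of length $W$. Define
\[
\mc T_\xi u=\mc L^{H+W}(e^{\ii\Phi_\xi}u),\quad \|u\|=\|u\|_\infty+2\operatorname{diam}(X)\operatorname{Lip}(u).
\]
The branch formula gives $\|\mc L^H(e^{\ii\Phi_\xi}u)\|\le K(1+\|\xi\|_\infty)\|u\|$. Also,
\[
\Big|\int e^{\ii\Phi_\xi}u\,d\mu\Big|\le\Big|\int e^{\ii\Phi_\xi}d\mu\Big|\,\|u\|_\infty+\operatorname{diam}(X)\operatorname{Lip}(u).
\]
For a suitable $W=O(L)$ and all $\xi$ in the cube $\mc Q=[-1/\delta,1/\delta]^{rH}$, it follows that
\begin{equation}\label{eq:op}
\|\mc T_\xi\|\le\max\Big(\Big|\int e^{\ii\Phi_\xi}d\mu\Big|,\frac12\Big)+\delta .
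\end{equation}

Let $T=n_b(H+W)$ with $n_b$ an integer, and let $\mc F_T$ retain the samples in the blocks. Under $\mu$, the characteristic function of $\mc F_TY_T$ at $(\xi^1,\dots,\xi^{n_b})$ is $\int\mc T_{\xi^{n_b}}\cdots\mc T_{\xi^1}1\,d\mu$. Draw $x_0^1,\dots,x_0^k$ independently from $\mu$, and put
\[
Z_T=\mc F_T\sum\nolimits_aY_T(x^a_0)+\delta\,\mathbf n .
\]
Here $\mathbf n$ is independent noise. Its coordinates are i.i.d.\ with density proportional to $(\sin(s/4)/s)^4$. They have finite variance, and their characteristic function is supported in $[-1,1]$.

By Fourier inversion, Lemma~\ref{lm:phase} and \eqref{eq:op}, the density of $Z_T$ is at most the $n_b$-th power of
\[
\int_{\mc Q}\|\mc T_\xi\|^kd\xi\le(1+\delta)^k(2H^K)^{rH}+(2/\delta)^{rH}e^{-kH^{-K}/2}.
\]
If $k$ is a sufficiently large fixed power of $H$, the last term is at most one and $(1+\delta)^k\le2$. The density is then at most $L^{KT}$. Condition (c) of Lemma~\ref{lm:count} follows from the law of large numbers for $\mathbf n$. All $k$ states lie in the given set of positive measure with positive probability, so Lemma~\ref{lm:count} proves part 1).

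\subsection{Upper bound}
If $r=p$, quantize every output sample. Otherwise put
\[
\hat Q=\big[-\Sigma_{21}\operatorname{adj}\Sigma_{11},\ \ (\det\Sigma_{11})I\big].
\]
Since $\operatorname{rank}\Sigma\le r$, we have $\hat Q\Sigma=0$. The coefficients $Q_k$ are real and decay exponentially, and this filter annihilates the centered stationary process $\bar y=y-\int g\,d\mu$. For a suitable $W=O(L)$, we thus have $\sum_{|k|>W}\|Q_k\|\le\delta^2$ and
\[
\Big\|\sum\nolimits_{|k|\le W}Q_k\bar y_{t-k}\Big\|\le\delta^2\qquad(t\ge W).
\]
This holds for almost every $x_0$, and by continuity for every $x_0$.

Let $H=\lceil L\rceil^2$, and let the matrix $\mathbf Q$ map a block of length $H$ to these sums for $W\le t<H-W$. Lemma~\ref{lm:conv}, applied to $(\det\Sigma_{11})I$, shows that $\mathbf Q^\top$ is bounded below by $H^{-K}$. Hence every centered output block lies within $\delta/2$ of $\ker\mathbf Q$, which has dimension $rH+2(p-r)W$.

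Before each block, send the coordinates of its projection in an orthonormal basis of $\ker\mathbf Q$. They are $O(\sqrt H)$, so words of $L+O(\log L)$ bits keep the Euclidean error of the block below $\delta$. The receiver forms the block as an affine function of the words and loads it into a shift register, which has the form \eqref{eq:pred}. Then $m\le r+K/L\le r+1$ and $R\le rL+K\log L$. This proves part 2). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Koopman} B. O. Koopman, ``Hamiltonian systems and transformation in Hilbert space,'' \emph{Proc. Natl. Acad. Sci.}, vol. 17, 1931.
\bibitem{Williams} M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, ``A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition,'' \emph{J. Nonlinear Sci.}, vol. 25, 2015.
\bibitem{Korda} M. Korda and I. Mezi\'c, ``Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control,'' \emph{Automatica}, vol. 93, 2018.
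\bibitem{Surana} A. Surana and A. Banaszuk, ``Linear observer synthesis for nonlinear systems using Koopman operator framework,'' \emph{IFAC-PapersOnLine}, vol. 49, no. 18, 2016.
\bibitem{Mohet} J. Mohet, A. Mauroy, and J. J. Winkin, ``A dual Koopman approach to observer design for nonlinear systems,'' arXiv:2503.08345, 2025.
\bibitem{Tang} W. Tang, ``Koopman observability of nonlinear systems and data-driven Koopman--Luenberger observer,'' arXiv:2609.36334, 2026.
\bibitem{Nair} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{Savkin} A. V. Savkin, ``Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{Matveev} A. Matveev and A. Pogromsky, ``Observation of nonlinear systems via finite capacity channels: Constructive data rate limits,'' \emph{Automatica}, vol. 70, 2016.
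\bibitem{Ataei} S. Ataei, D. Maity, and D. Goswami, ``Koopman meets limited bandwidth: Effect of quantization on data-driven linear prediction and control of nonlinear systems,'' arXiv:2501.07714, 2025.
\bibitem{Liu} Z. Liu, N. Ozay, and E. D. Sontag, ``Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings,'' arXiv:2312.17045, 2023.
\bibitem{Hauser} T. Hauser and J. H\"olz, ``Entropy based lower dimension bounds for finite-time prediction of dynamic mode decomposition algorithms,'' arXiv:2504.20269, 2025.
\bibitem{Elekes} G. Elekes, M. B. Nathanson, and I. Z. Ruzsa, ``Convexity and sumsets,'' \emph{J. Number Theory}, vol. 83, 2000.
\bibitem{Palmer} K. J. Palmer, ``Exponential dichotomies, the shadowing lemma and transversal homoclinic points,'' \emph{Dynamics Reported}, vol. 1, 1988.
\bibitem{Steinlein} H. Steinlein and H.-O. Walther, ``Hyperbolic sets, transversal homoclinic trajectories, and symbolic dynamics for $C^1$-maps in Banach spaces,'' \emph{J. Dynam. Differential Equations}, vol. 2, 1990.
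\bibitem{Shilnikov} L. P. Shilnikov, ``On a Poincar\'e--Birkhoff problem,'' \emph{Math. USSR-Sb.}, vol. 3, 1967.
\bibitem{Dolgopyat} D. Dolgopyat, ``On decay of correlations in Anosov flows,'' \emph{Ann. of Math.}, vol. 147, 1998.
\bibitem{Leclerc} G. Leclerc, ``Nonlinearity, fractals, Fourier decay: Harmonic analysis of equilibrium states for hyperbolic dynamical systems,'' arXiv:2410.15476, 2024.
\bibitem{Peitz} S. Peitz and S. Klus, ``Koopman operator-based model reduction for switched-system control of PDEs,'' \emph{Automatica}, vol. 106, 2019.
\bibitem{MS} M. Misiurewicz and B. Szewc, ``Existence of a homoclinic point for the H\'enon map,'' \emph{Comm. Math. Phys.}, vol. 75, 1980.
\bibitem{Katok} A. Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol. 51, 1980.
\bibitem{Baladi} V. Baladi, \emph{Positive Transfer Operators and Decay of Correlations}. World Scientific, 2000.
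\bibitem{Geiger} B. C. Geiger and T. Koch, ``On the information dimension of stochastic processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Arnold} V. I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed. Springer, 1988.
\bibitem{Abate} M. Abate, ``Discrete holomorphic local dynamical systems,'' in \emph{Holomorphic Dynamical Systems}, Lecture Notes in Math., vol. 1998. Springer, 2010.
\end{thebibliography}

\end{document}
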